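\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\begin{document}

\title{A Short Proof of Equilibrium Existence\\ in the Two-Party Election Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the two-party election game of Lin, Lu and Chen, each party nominates one of finitely many candidates and receives the expected utility of its supporters. Utilities are nonnegative, and the odds of winning depend on the nominees' total utilities, scaled by a common upper bound. Their main theorem concerns egoistic games, in which each party's supporters prefer all of its candidates to all rival ones. Such games have a pure Nash equilibrium and a constant price of anarchy in the linear link and softmax models.

We give a short, self-contained proof. After weakly dominated candidates are deleted, the most partisan candidate of either party and the least partisan candidate of the other form an equilibrium. This is read off from one formula for a payoff difference. A few more lines give the known tight bound of $2$ on the price of anarchy. By a separate argument, we also prove their conjecture that egoism is not needed for existence in the softmax model.
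\end{abstract}

\keywords{Two-party election game; Nash equilibrium; dominated strategies; single crossing; price of anarchy}

\section{Introduction}

A party that chooses a nominee faces a trade-off. A partisan candidate does more for the party's supporters once elected, while a candidate who is better for society as a whole is more likely to be elected. How this trade-off is best resolved depends on the other party's nominee, so it is not clear that the two nominations ever settle.

Lin, Lu and Chen~\cite{LLC} turned this question into a finite two-player game. They considered three rules for the winning odds: the linear link, Bradley-Terry and softmax models. For egoistic games they proved that a pure Nash equilibrium (PNE) exists under the first and third rules, and that the price of anarchy (PoA) is at most $2$, $2$ and $1+e$, respectively. In this paper we show that these facts need very little computation.

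\subsection{Our Results}

We work in the model of~\cite{LLC}, with nonnegative utilities and any finite numbers of candidates.
\begin{itemize}
\item Every egoistic game has a PNE in the linear link model and in the softmax model (Theorem~\ref{thm:pne}). The proof treats the two models together and says where to find an equilibrium.
\item In all three models, every PNE of an egoistic game achieves at least half of the optimal social welfare (Theorem~\ref{thm:poa}).
\item In the softmax model, a PNE exists even without egoism (Theorem~\ref{thm:softmax}). This was conjectured in~\cite[Sect.~6]{LLC}, and we know of no earlier proof.
\end{itemize}
The first two items contain the main theorem of~\cite{LLC}. They do not depend on the third.

The existence proof rests on two choices. First, we delete dominated candidates before doing anything else. The survivors of each party then form a chain, and only its ends need to be examined. Second, we describe a rival candidate by what it gives to each of the two groups of supporters, instead of by its total utility. In these coordinates, the incentive to nominate a less partisan candidate is a fraction with a constant numerator and a denominator that is monotone term by term.

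\subsection{Related work}

\paragraph{The original proof.}
The existence proof of~\cite{LLC} starts with two candidates per party and lists the deviations along the two possible improvement cycles. Its Lemmas~3 and~4, one for each model, exclude these cycles by contradiction. Each estimates a quotient of two thresholds, by repeated use of an inequality for fractions in one case and by linearizing an exponential in the other. A best-response walk on a state graph then gives the general case. (We use the numbering of the arXiv version.) Our Lemma~\ref{lem:cross} expresses the same qualitative fact as those two lemmas, and our Lemma~\ref{lem:dom} is the observation behind their Lemmas~1 and~5. What we remove are the estimates, the analysis of cycles and the state graph. We know of no other earlier proof of the existence theorem.

\paragraph{Later work on election games.}
Lin, Lu, Chen and Hung~\cite{LLCH1} studied egoistic games with more parties, where a PNE may fail to exist. They bounded the PoA by the number of parties for a class of rules that includes softmax, which improves $1+e$ to $2$. We therefore claim no novelty for Theorem~\ref{thm:poa}. Its proof merges the cases in the proof of~\cite[Theorem~4]{LLC}. The same authors~\cite{LLCH2} proved existence in a continuous variant, in which parties choose policy vectors.

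\paragraph{Monotone games.}
Lemma~\ref{lem:cross} is a single crossing property in the sense of Milgrom and Shannon~\cite{MS}, after one party's order is reversed, a device used by Vives~\cite{Viv}. The idea that the extreme survivors of iterated dominance form equilibria is due to Milgrom and Roberts~\cite{MR}; see~\cite{KS,Sob} for weak dominance. The proof of Theorem~\ref{thm:softmax} borrows Dinkelbach's linearization of a ratio~\cite{Din}. We use these ideas, but none of our proofs invokes a result from the literature.

\section{Preliminaries}

Party $A$ has candidates $A_1,\dots,A_m$ and party $B$ has candidates $B_1,\dots,B_n$, where $m,n\ge1$. If elected, a candidate $C$ gives utility $u_A(C)\ge0$ to the supporters of $A$ and $u_B(C)\ge0$ to those of $B$. Its \emph{social utility} $u(C)=u_A(C)+u_B(C)$ lies in $[0,b]$. The winning odds in~\cite{LLC} depend only on the ratios $u(C)/b$, so we rescale to $b=1$ and write
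\[
\begin{array}{lll}
x_i=u_A(A_i),\qquad & y_i=u_B(A_i),\qquad & s_i=x_i+y_i\in[0,1],\\[2pt]
z_j=u_B(B_j), & w_j=u_A(B_j), & t_j=z_j+w_j\in[0,1].
\end{array}
\]
The probability $p_{i,j}$ that $A_i$ beats $B_j$ is given by one of three rules.
\begin{itemize}
\item Linear link model: $p_{i,j}=(1+s_i-t_j)/2$.
\item Bradley-Terry model: $p_{i,j}=s_i/(s_i+t_j)$.
\item Softmax model: $p_{i,j}=e^{s_i}/(e^{s_i}+e^{t_j})$.
\end{itemize}
Each rule treats the parties symmetrically, so every statement about $A$ has a counterpart for $B$.

\subsection{Two-Party Election Game}

In \emph{state} $(i,j)$ the nominees are $A_i$ and $B_j$, and the payoffs of $A$ and $B$ are
\begin{equation}\label{eq:payoff}
a_{i,j}=w_j+p_{i,j}(x_i-w_j),\qquad b_{i,j}=y_i+(1-p_{i,j})(z_j-y_i).
\end{equation}
A state is a \emph{PNE} if each nominee is a best response to the other. The \emph{social welfare} of a state is
\[
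SU_{i,j}=a_{i,j}+b_{i,j}=p_{i,j}s_i+(1-p_{i,j})t_j .
\]
The \emph{PoA} of a game with a PNE is the largest welfare of a state divided by the smallest welfare of a PNE.

\begin{definition}
The game is \emph{egoistic} if $x_i>w_j$ and $z_j>y_i$ for all $i,j$.
\end{definition}

In an egoistic game all $s_i$ and $t_j$ are positive, so $0<p_{i,j}<1$ in all three models.

\begin{definition}
For $k\ne i$, candidate $A_k$ \emph{weakly dominates} $A_i$ if $a_{k,j}\ge a_{i,j}$ for all $j$. The same terminology applies to $B$.
\end{definition}

This notion refers to payoffs and differs from the one in~\cite{LLC}. Equality for all $j$ is allowed.

\begin{lemma}\label{lem:dom}
In an egoistic game in any of the three models, if $x_k\ge x_i$ and $s_k\ge s_i$, then $a_{k,j}\ge a_{i,j}$ for all $j$. The inequality is strict if also $x_k>x_i$.
\end{lemma}
\begin{proof}
In~\eqref{eq:payoff} we have $p_{k,j}\ge p_{i,j}>0$ and $x_k-w_j\ge x_i-w_j>0$. \qed
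\end{proof}

\section{Equilibrium Analysis}

We first compare two candidates of one party as the opponent varies. The equilibrium then follows directly.

\subsection{Two Candidates of One Party}

\begin{lemma}\label{lem:cross}
Consider an egoistic game in the linear link or softmax model, with $z_1>\dots>z_n$ and $t_1<\dots<t_n$. If $x_i>x_k$ and $s_i<s_k$, then $a_{k,j}-a_{i,j}$ has the same sign as a decreasing function of $j$.
\end{lemma}
\begin{proof}
Put $g_j=x_k-w_j\in(0,1]$. Both $z_j$ and $g_j=x_k+z_j-t_j$ decrease with $j$. By~\eqref{eq:payoff},
\[
a_{k,j}-a_{i,j}=p_{i,j}\bigl(R_j-(x_i-x_k)\bigr),\qquad\text{where}\quad
R_j=\Bigl(\frac{p_{k,j}}{p_{i,j}}-1\Bigr)g_j .
\]
So it suffices to see that $R_j$ decreases. Substituting $t_j=x_k+z_j-g_j$ gives
\begin{align*}
\text{linear link:}\quad R_j&=\frac{(s_k-s_i)\,g_j}{1+s_i-t_j}
=\frac{s_k-s_i}{1+(1-z_j+s_i-x_k)/g_j},\\[4pt]
\text{softmax:}\quad R_j&=\frac{(e^{s_k-s_i}-1)\,g_j}{1+e^{s_k-t_j}}
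=\frac{e^{s_k-s_i}-1}{1/g_j+e^{y_k-z_j}\cdot e^{g_j}/g_j}.
\end{align*}
On the right, the numerators are positive constants, and the denominators are positive and grow as $z_j$ and $g_j$ fall. For the first denominator this holds because $z_j\le1$ and $s_i\ge x_i>x_k$. For the second it holds because $e^g/g$ decreases on $(0,1]$. \qed
\end{proof}

\subsection{Existence of a PNE}

\begin{theorem}\label{thm:pne}
Every egoistic two-party election game with nonnegative utilities has a PNE, both in the linear link model and in the softmax model.
\end{theorem}
\begin{proof}
Deleting one weakly dominated candidate leaves an egoistic game. Any PNE of the smaller game is a PNE of the larger one, since a deviation to the deleted candidate is no better than a deviation to the candidate dominating it. So we may assume that no candidate is weakly dominated. By Lemma~\ref{lem:dom}, we can then number the candidates so that
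\[
x_1>\dots>x_m,\quad s_1<\dots<s_m,\qquad z_1>\dots>z_n,\quad t_1<\dots<t_n .
\]
Let $i<k$. Neither of $A_i$ and $A_k$ weakly dominates the other, so $a_{k,j}-a_{i,j}$ is positive for some $j$ and negative for some $j$. By Lemma~\ref{lem:cross}, it is positive for $j=1$ and negative for $j=n$. Hence $A_m$ is a best response to $B_1$, and $A_1$ is a best response to $B_n$. By symmetry, $B_n$ is a best response to $A_1$, and $B_1$ is a best response to $A_m$. Thus $(1,n)$ and $(m,1)$ are PNEs. \qed
\end{proof}

\begin{remark}
In~\cite{LLC}, only the bounds on social utilities are stated. Nonnegativity of $u_A$ and $u_B$ is used tacitly, for instance at the end of the proof of Lemma~4 there. The linear link model needs it. Take $b=10$, and let $(u_A,u_B)$ be $(26,-26)$ and $(14,-13)$ for $A_1,A_2$, and $(-6,14)$ and $(-3,12)$ for $B_1,B_2$. This game is egoistic and its social utilities lie in $[0,b]$. Its payoffs in states $(1,1),(1,2),(2,2),(2,1)$ are
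\[
(-2.8,\,10),\qquad(-1.55,\,10.1),\qquad(-1.3,\,9.5),\qquad(-3,\,9.95).
\]
These four states form a cycle of profitable deviations, so there is no PNE.
\end{remark}

\section{Price of Anarchy}

One argument covers the three models.

\begin{theorem}\label{thm:poa}
In the linear link, Bradley-Terry and softmax models, an egoistic game with nonnegative utilities that has a PNE has PoA at most $2$.
\end{theorem}
\begin{proof}
Let $(i,j)$ be a PNE. By Lemma~\ref{lem:dom}, each $A_k$ satisfies $s_k\le s_i$ or $x_k\le x_i$. In the latter case, egoism gives $s_k=x_k+y_k<x_i+z_j$. In both cases $s_k\le s_i+t_j$. By symmetry, $t_l\le s_i+t_j$ for each $B_l$. Hence every state has welfare at most $s_i+t_j$. On the other hand, the nominee with the larger social utility wins with probability at least $1/2$, so $SU_{i,j}\ge(s_i+t_j)/2$. \qed
\end{proof}

\subsubsection{A Tight Example.}
The following variant of an example in~\cite{LLC} shows that $2$ is best possible in the linear link and softmax models. For $0<\epsilon<1/5$, let
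\[
(x_1,y_1)=(z_1,w_1)=(\epsilon,0),\qquad (x_2,y_2)=(z_2,w_2)=(\epsilon-2\epsilon^2,\ \epsilon-3\epsilon^2).
\]
This game is egoistic. In both models $p_{2,1}\le(1+\epsilon)/2$, so
$a_{2,1}\le\epsilon(1+\epsilon)(1-2\epsilon)/2<\epsilon/2=a_{1,1}$.
By symmetry $(1,1)$ is a PNE, while $SU_{2,2}/SU_{1,1}=2-5\epsilon$.

\section{Non-Egoistic Game}

Without egoism, the linear link and Bradley-Terry models may have no PNE~\cite{LLC}. The softmax model behaves differently. The proof below uses only $s_i,t_j\in[0,1]$.

\begin{theorem}\label{thm:softmax}
In the softmax model with social utilities in $[0,b]$, every two-party election game has a PNE, whether or not it is egoistic.
\end{theorem}
\begin{proof}
Put $E_k=e^{s_k}$ and $F_l=e^{t_l}$. For every state $(k,l)$ and every real $c$,
\begin{equation}\label{eq:lin}
\begin{aligned}
(E_k+F_l)(a_{k,l}-c)&=E_k(x_k-c)+F_l(w_l-c),\\
(E_k+F_l)(b_{k,l}-c)&=E_k(y_k-c)+F_l(z_l-c).
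\end{aligned}
\end{equation}
Call $(i,j)$ \emph{admissible} if $B_j$ is a best response to $A_i$ and $a_{r,j}\le a_{i,j}$ whenever $s_r\ge s_i$. Such a state exists: take $i$ maximizing $(s_i,x_i)$ lexicographically, together with a best response to it. We claim that an admissible state $(i,j)$ with the largest $a_{i,j}$ is a PNE.

Let $\lambda=a_{i,j}$ and $\mu=b_{i,j}$, and define, for all $k$ and $l$,
\[
X_k=E_k(x_k-\lambda),\quad Y_k=E_k(y_k-\mu),\quad W_l=F_l(w_l-\lambda),\quad Z_l=F_l(z_l-\mu).
\]
By~\eqref{eq:lin}, $a_{k,l}-\lambda$ has the sign of $X_k+W_l$, and $b_{k,l}-\mu$ has the sign of $Y_k+Z_l$. In particular $X_i+W_j=Y_i+Z_j=0$, and $Z_l\le Z_j$ for all $l$ because $B_j$ is a best response. Moreover,
\[
X_k+Y_k=\varphi(s_k),\qquad W_l+Z_l=\varphi(t_l),\qquad\text{where }\varphi(v)=e^v(v-\lambda-\mu).
\]
Since $\lambda+\mu=SU_{i,j}\le1$, the function $\varphi$ is increasing on $[0,1]$.

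Suppose that $(i,j)$ is not a PNE. Choose $k$ maximizing $X_k$, and let $B_l$ be a best response to $A_k$. Party $A$ has a profitable deviation, so $X_k>X_i$. Thus $a_{k,j}>\lambda$, and admissibility gives $s_k<s_i$. It follows that
\[
Y_k=\varphi(s_k)-X_k<\varphi(s_i)-X_i=Y_i .
\]
Hence $Y_k+Z_l<0$, so $\mu'=b_{k,l}$ is smaller than $\mu$. As $b_{k,j}\le b_{k,l}$, equation~\eqref{eq:lin} with $c=\mu'$ gives
\[
Z_j+(\mu-\mu')F_j\le Z_l+(\mu-\mu')F_l .
\]
Together with $Z_l\le Z_j$, this forces $t_l\ge t_j$. Therefore
\[
W_l=\varphi(t_l)-Z_l\ge\varphi(t_j)-Z_j=W_j .
\]
Hence $X_k+W_l>0$, so $\lambda'=a_{k,l}$ is larger than $\lambda$. Finally, if $s_r\ge s_k$, then
\[
E_r(x_r-\lambda')=X_r-(\lambda'-\lambda)E_r\le X_k-(\lambda'-\lambda)E_k=E_k(x_k-\lambda'),
\]
and~\eqref{eq:lin} with $c=\lambda'$ gives $a_{r,l}\le a_{k,l}$. So $(k,l)$ is admissible and $a_{k,l}>a_{i,j}$, a contradiction. \qed
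\end{proof}

\section{Conclusions and Future Work}

Table~\ref{tab:summary} collects the results above and the counterexamples of~\cite{LLC}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{r|c|c|c}
 & Linear Link & Bradley-Terry & Softmax\\ \hline
PNE guaranteed, egoistic & yes (Thm.~\ref{thm:pne}) & no~\cite{LLC} & yes (Thm.~\ref{thm:pne})\\
PNE guaranteed, general & no~\cite{LLC} & no~\cite{LLC} & yes (Thm.~\ref{thm:softmax})\\
Worst PoA, egoistic & $2$ & $\le2$ & $2$
\end{tabular}
\vspace{6pt}
\caption{Two parties, with nonnegative utilities and social utilities at most $b$.}
\label{tab:summary}
\end{table}

The proof of Theorem~\ref{thm:pne} applies to any symmetric rule with $0<p_{i,j}<1$ that is increasing in $s_i$ and for which the quantity $R_j$ of Lemma~\ref{lem:cross} decreases. It would be interesting to characterize all the rules that guarantee a PNE under egoism. The proofs of Theorems~\ref{thm:pne} and~\ref{thm:softmax} both use that the softmax temperature is at least the bound on social utilities, and we leave open how far it can be lowered.

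\begin{thebibliography}{9}

\bibitem{Din}
Dinkelbach, W.: On nonlinear fractional programming. Management Science 13(7), 492--498 (1967)

\bibitem{KS}
Kultti, K., Salonen, H.: Iterated dominance in quasisupermodular games with strict single crossing property. International Journal of Game Theory 27 (1998)

\bibitem{LLC}
Lin, C.-C., Lu, C.-J., Chen, P.-A.: How good is a two-party election game? arXiv:2001.05692 (2020). Journal version in Theoretical Computer Science 871 (2021)

\bibitem{LLCH1}
Lin, C.-C., Lu, C.-J., Chen, P.-A., Hung, C.-C.: A computational analysis of strategic nominations: modeling equilibrium and complexity in organizational elections. arXiv:2303.14405

\bibitem{LLCH2}
Lin, C.-C., Lu, C.-J., Chen, P.-A., Hung, C.-C.: Computing pure-strategy Nash equilibria in a two-party policy competition: existence and algorithmic approaches. arXiv:2512.22552. Extended abstract in AAMAS 2026

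\bibitem{MR}
Milgrom, P., Roberts, J.: Rationalizability, learning, and equilibrium in games with strategic complementarities. Econometrica 58(6), 1255--1277 (1990)

\bibitem{MS}
Milgrom, P., Shannon, C.: Monotone comparative statics. Econometrica 62(1), 157--180 (1994)

\bibitem{Sob}
Sobel, J.: Iterated weak dominance and interval-dominance supermodular games. Theoretical Economics 14, 71--102 (2019)

\bibitem{Viv}
Vives, X.: Nash equilibrium with strategic complementarities. Journal of Mathematical Economics 19(3), 305--321 (1990)

\end{thebibliography}

\end{document}
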